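# A Sharp Tracking-Error Budget without Excitation for Concurrent Learning Adaptive Control with Complete Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two derivative-free update laws of concurrent learning differ only in the order of two operations. Integral concurrent learning (ICL) integrates the regressor and then forms products, whereas the *Gramian law* forms products and then integrates. We ask whether this order matters for tracking when no excitation is assumed. For a fully actuated, disturbance-free plant with $p$ unknown parameters, we prove that the Gramian law with constant gains and complete memory satisfies $\int_0^\infty t\,e^\downarrow(t)^2\mathrm dt\le c\,pV_0$. Here, $e^\downarrow$ is the decreasing rearrangement of the tracking-error norm and $V_0$ is the initial Lyapunov value. Under continuous data acquisition, $c$ depends only on the gains and is optimal up to a universal factor. In that case, this bound and the two classical ones determine the attainable error profiles, up to factors depending on the learning gain. Under periodic acquisition, $c$ also depends on the period and on a regressor bound. For uniformly bounded regressor signals, the worst-case integrated absolute error on $[0,T]$ grows like $\sqrt{\log T}$. Under ICL with a fixed window length it grows like $\sqrt T$, whatever the learning gain and data selection.

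## I. Introduction

Lyapunov-based adaptive control gives two quantitative guarantees that hold for every regressor: the initial Lyapunov value bounds the peak and the energy of the tracking error [2]. Concurrent learning (CL) augments the update law with recorded data [3]–[5]. It keeps both guarantees and adds exponential convergence once the data has finite excitation (FE).

Kaufmann and Reger [1] enforce FE by replaying a training segment. They bound the waiting time by showing that each cycle without FE uses up a fixed part of the energy budget. They also compare two update laws that avoid the state derivative: ICL [4], and a law that stores Gramians of the regressor. The latter passes their offline excitation test whenever ICL does. The budget, however, is the same for both laws, and it is the budget of the data-free law. This suggests a question: *does the order of integration and multiplication change the tracking-error budget itself?*

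It does. With constant gains and complete memory, the Gramian law obeys a third bound that needs no excitation: the time-weighted squared error is of order $pV_0$, once time is sorted by the size of the error (Theorem 1). Under continuous acquisition, the constant is independent of the regressor, and the three bounds are exhaustive up to factors depending on the learning gain (Theorem 2). ICL with a fixed window length obeys no such third bound (Theorem 3). For reference replay with this version of the Gramian law, the new budget gives $O(\sqrt{V_0})$ cycles to FE, provided acquisition is continuous or the regressor is bounded (Corollary 2).

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|\xi\|_A^2=\xi^\top A\xi$. The Lebesgue measure of a set $E$ is $|E|$. The decreasing rearrangement of a signal $f$ on $[0,\infty)$ is
$$f^\downarrow(t)=\inf\{\delta\ge0:|\{\|f\|>\delta\}|\le t\}.$$
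We use the following standard facts for $q\in\{1,2\}$ [14, Ch. 2]:
$$|\{\|f\|>f^\downarrow(t)\}|\le t,\qquad \int_0^\infty\!\|f\|^q=\int_0^\infty\!(f^\downarrow)^q,\qquad \int_E\|f\|^q\le\int_0^{|E|}\!(f^\downarrow)^q .$$

## II. Preliminaries

As in [1], the plant and the control law are
$$\dot x=Y(x)\theta+u,\qquad u=-Ke-Y(x)\hat\theta+\dot x_{\mathrm r},\qquad e=x-x_{\mathrm r}.\tag{1}$$
The regressor $Y:\mathbb R^n\to\mathbb R^{n\times p}$ is known and continuous, and $\theta\in\mathbb R^p$ is unknown and constant. References are $C^1$ and bounded, with bounded derivative. For symmetric gains $K,\Gamma\succ0$, let
$$\kappa=\lambda_{\min}(K),\quad \tilde\theta=\hat\theta-\theta,\quad V=\tfrac12\|e\|^2+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta,\quad V_0=V|_{t=0}.$$

### A. The two derivative-free update laws

Data is taken from windows $[\tau-\Delta,\tau]$ whose end points form a finite set $\mathcal T(t)\subset[\Delta,t]$. Define
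$$\mathcal Y(\tau)=\int_{\tau-\Delta}^\tau Y(x)\,\mathrm ds,\qquad \mathcal W(\tau)=\int_{\tau-\Delta}^\tau Y(x)^\top Y(x)\,\mathrm ds .$$
Both $\mathcal Y(\tau)\theta=\int(\mathrm dx-u\,\mathrm ds)$ and $\mathcal W(\tau)\theta=\int Y(x)^\top(\mathrm dx-u\,\mathrm ds)$ can be computed from the input and the path of $x$ on the window. With a learning gain $k\ge0$, one can therefore implement ICL,
$$\dot{\hat\theta}=\Gamma\Big(Y(x)^\top e-k\sum_{\tau\in\mathcal T(t)}\mathcal Y(\tau)^\top\mathcal Y(\tau)\,\tilde\theta\Big),\tag{2}$$
and the Gramian law,
$$\dot{\hat\theta}=\Gamma\Big(Y(x)^\top e-k\sum_{\tau\in\mathcal T(t)}\mathcal W(\tau)\,\tilde\theta\Big).\tag{3}$$
Both give $\dot V\le-e^\top Ke$, and hence the classical budgets
$$\sup_t\|e\|^2\le2V_0,\qquad \int_0^\infty\|e\|^2\mathrm dt\le V_0/\kappa .\tag{4}$$

### B. Complete memory

**Assumption 1.** In (3), the gain $k>0$ is constant from $t=0$ on, and $\mathcal T(t)=\{\Delta,2\Delta,\dots\}\cap[0,t]$. We also admit *continuous acquisition*, written $\Delta=0$, where the sum in (3) is replaced by $\int_0^tY(x)^\top Y(x)\,\mathrm ds$.

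Complete memory only requires running sums of one matrix and one vector. Let $\underline t=\Delta\lfloor t/\Delta\rfloor$, with $\underline t=t$ if $\Delta=0$. We call $t$ an *acquisition instant* if $\underline t=t$. Set
$$\vartheta=\Gamma^{-1/2}\tilde\theta,\quad y(t)=Y(x(t))\Gamma^{1/2},\quad G(t)=k\int_0^ty^\top y\,\mathrm ds,\quad S(t)=G(\underline t).$$
Under Assumption 1, the closed loop reads
$$\dot e=-Ke-y\vartheta,\qquad \dot\vartheta=y^\top e-S\vartheta .\tag{5}$$
Its dissipation rate $d=-\dot V=e^\top Ke+\vartheta^\top S\vartheta$ satisfies $\int_0^\infty d\le V_0$. The signal $y$ is continuous, and $M=\sup_t\|y(t)\|$ is finite by (4).

## III. Results

### A. A time-weighted budget under the Gramian law

**Theorem 1.** *There is a universal constant $C\ge1$ such that every solution of (1), (3) under Assumption 1 satisfies*
$$\int_0^\infty t\,e^\downarrow(t)^2\,\mathrm dt\le B:=C\,\frac{p\,T_0V_0}{\kappa},\qquad T_0=\frac{1+1/k}{\kappa}+\Delta\Big(1+\frac{M^2\Delta}{\kappa}\Big).\tag{6}$$
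*For $\Delta=0$, the bound does not depend on the regressor or the reference.*

The rearrangement is necessary, since an initial period with $y=0$ can postpone the whole transient. The proof gives $C<3\cdot10^{11}$. We have not optimized this value, so (6) should be read as a statement about orders.

*Proof strategy.* For each large time scale $h$, we remove a set of times of measure $O(ph)$ and bound the error energy that remains. These bounds turn out to be integrable in $h$. The terms $J_\rho$, $\omega$ and $\beta$ below account for the acquisition delay and vanish for $\Delta=0$.

*Proof.* Let $r_0=16T_0$.

1a) *A regularized dissipation rate.* For $\rho\ge r_0$, let $P_\rho=(I+\rho G)^{-1}$ and $\bar P_\rho=(I+\rho S)^{-1}$. Define the nonnegative quantities
$$\begin{aligned}
U_\rho&=\|e\|^2/\rho+\vartheta^\top GP_\rho\vartheta, & H_\rho&=-\partial_\rho U_\rho=\|e\|^2/\rho^2+\|GP_\rho\vartheta\|^2,\\
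D_\rho&=e^\top Ke/\rho+\vartheta^\top S^2\bar P_\rho\vartheta, & J_\rho&=\vartheta^\top(\bar P_\rho-P_\rho)\vartheta/\rho^2,
\end{aligned}$$
and $b_\rho=\sqrt k\,\|yP_\rho\vartheta\|$. From (5), $GP_\rho=(I-P_\rho)/\rho$ and $\partial_tP_\rho=-\rho kP_\rho y^\top yP_\rho$, we obtain
$$\partial_tU_\rho=b_\rho^2-\tfrac2\rho e^\top yP_\rho\vartheta-\tfrac2\rho e^\top Ke-2(GP_\rho\vartheta)^\top S\vartheta .\tag{7}$$
As $\rho\ge2/(k\kappa)$, the second term has modulus at most $\frac12b_\rho^2+e^\top Ke/\rho$.

For the last term, fix $t$. Put $A=I+\rho S$, $\bar w=S\bar P_\rho\vartheta$, and $w_s=G(s)P_\rho(s)\vartheta(t)$ for $s\in[\underline t,t]$. Then $w_s-\bar w=X\vartheta/\rho$, where $X=\bar P_\rho-P_\rho(s)$. Since $0\preceq X\preceq A^{-1}$, we have $XAX\preceq X\preceq\bar P_\rho-P_\rho(t)$. Hence
$$\|w_s-\bar w\|_A^2\le J_\rho,\qquad \|w_s\|^2\le2\|\bar w\|_A^2+2J_\rho,\qquad \|\bar w\|_A^2=\vartheta^\top S^2\bar P_\rho\vartheta .\tag{8}$$
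Because $S\vartheta=A\bar w$, the quantity $2w_t^\top S\vartheta$ differs from $2\|\bar w\|_A^2$ by at most $\|\bar w\|_A^2+J_\rho$. Using also $\rho\ge1/\kappa$, we get
$$\tfrac12b_\rho^2-3D_\rho-J_\rho\le\partial_tU_\rho\le\tfrac32b_\rho^2-D_\rho+J_\rho,\qquad H_\rho\le2D_\rho+2J_\rho .\tag{9}$$

1b) *Comparison of two scales.* Fix $h\ge2^{10}r_0$ and set $a=\sqrt k\,h\|yP_h\|_{\mathrm F}$. Then $a^2=-h\,\partial_t\operatorname{tr}P_h$, so
$$\int_0^\infty a^2\,\mathrm dt\le ph .\tag{10}$$
For $\rho\le h$, the resolvent identity $P_\rho=P_h+(h-\rho)P_hGP_\rho$ gives
$$\sqrt k\,\|yP_\rho\xi\|\le\sqrt k\,\|yP_h\xi\|+a\|GP_\rho\xi\|\quad\text{for all }\xi\in\mathbb R^p.\tag{11}$$
In particular, $b_\rho^2\le2b_h^2+2a^2H_\rho$.

Now let $\rho\le\epsilon h$ with $\epsilon=2^{-9}$. Every $\sigma\ge0$ satisfies
$$\frac1{1+h\sigma}\le\frac{2\epsilon}{1+\rho\sigma}+\frac1{\epsilon(1+h\sigma)^2}.$$
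Indeed, the second summand suffices if $\epsilon(1+h\sigma)\le1$, and the first suffices otherwise. Applying this to the eigenvalues of $S$ yields
$$64D_h\le\tfrac14D_\rho+2^{15}\|S\bar P_h\vartheta\|^2 .\tag{12}$$

1c) *Intervals with little new data.* Let $s_0\le s_1$ be acquisition instants with $60\int_{s_0}^{s_1}a^2\le2^{-10}h$. In this stage, integrals without limits run over $[s_0,s_1]$. On this interval, define the moving scale
$$r(t)=r_0+\max_{s\in[s_0,t]}\int_s^t\big(60a^2-\tfrac18\big).$$
It is Lipschitz, with $r(s_0)=r_0$ and $r_0\le r\le2^{-9}h$. Almost everywhere, $\dot r\ge60a^2-\frac18$, with equality on $\{r>r_0\}$, and $\dot r=0$ on $\{r=r_0\}$. Since $\int\dot r\ge0$, it follows that
$$|\{r>r_0\}|\le480\int a^2 .\tag{13}$$

Choosing $s=\underline t$ in the maximum shows $h\ge r(t)\ge60\int_{\underline t}^ta^2$. Lemma 1(ii) from the Appendix therefore gives $J_\rho\le\frac19D_\rho+\beta$ for $\rho\in\{r(t),h\}$, where
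$$\beta(t)=\frac4{r_0}\int_{\underline t}^tb_h^2+\frac{\omega(t)^2}{h^2},\qquad \omega(t)=\max_{s\in[\underline t,t]}\|\vartheta(t)-\vartheta(s)\| .$$
With $\Omega=\int\omega^2/h^2$, Fubini's theorem and $r_0\ge16\Delta$ give $\int\beta\le\frac14\int b_h^2+\Omega$.

The upper bounds in (9), together with (11), imply
$$\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}U_{r(t)}&\le3b_h^2+3a^2H_r-D_r+J_r-\big(60a^2-\tfrac18\big)H_r\\
&\le3b_h^2-\tfrac34D_r+\tfrac54J_r\le3b_h^2-\tfrac12D_r+2\beta .
\end{aligned}$$
Integration gives
$$\tfrac12\int D_r\le U_{r_0}(s_0)+4\int b_h^2+2\Omega .$$
Integrating the lower bound in (9) at $\rho=h$, and using $U_h\le U_{r_0}$, gives
$$\tfrac14\int b_h^2\le U_{r_0}(s_1)+4\int D_h+\Omega .$$
We insert the second estimate into the first and apply (12) to the resulting term $64\int D_h$. This leaves $\frac14\int D_r$ on the left, so
$$\frac{\kappa}{4r_0}\int_{\{r=r_0\}}\|e\|^2\le U_{r_0}(s_0)+16\,U_{r_0}(s_1)+2^{15}\int\Big(\|S\bar P_h\vartheta\|^2+\frac{\omega^2}{h^2}\Big).\tag{14}$$

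1d) *Covering the time axis.* Let $g(t)=U_{r_0}(\underline t)$. This function is independent of $h$, and it is integrable by Lemma 1(i). Fix $T<\infty$. By (10), we can cut $[0,T]$ into $N=60\cdot2^{10}p$ closed intervals, each with $60\int a^2\le2^{-10}h$.

In each interval, let $s_0$ and $s_1$ be the first and the last acquisition instant at which $g\le g^\downarrow(ph)$, if there is any. (For $\Delta=0$, they exist by continuity of $g$.) Every point of the interval not covered by $[s_0,s_1]$ is of one of three kinds:

- it belongs to $\{g>g^\downarrow(ph)\}$;
- it lies within $\Delta$ after the start of the interval;
- it lies within $\Delta$ after $s_1$.

Let $E$ consist of all uncovered points and all the sets $\{r>r_0\}$. By (10), (13) and $\Delta\le2^{-14}h$,
$$|E|\le ph+2N\Delta+480ph\le500ph .$$
We sum (14) over the intervals, use $\int_E\|e\|^2\le\int_0^{500ph}(e^\downarrow)^2$, and let $T\to\infty$. This yields
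$$\int_{500ph}^\infty(e^\downarrow)^2\le\frac{4r_0}{\kappa}\Big[17N\,g^\downarrow(ph)+2^{15}\int_0^\infty\Big(\|S\bar P_h\vartheta\|^2+\frac{\omega^2}{h^2}\Big)\mathrm dt\Big].\tag{15}$$

1e) *Integration over the scale.* We integrate (15) over $h\ge2^{10}r_0$. Lemma 1(i) gives
$$\int_0^\infty p\,g^\downarrow(ph)\,\mathrm dh\le6V_0,\qquad \int_{2^{10}r_0}^\infty\int_0^\infty\frac{\omega^2}{h^2}\,\mathrm dt\,\mathrm dh\le V_0 .$$
Diagonalizing $S$ shows $\int_0^\infty\|S\bar P_h\vartheta\|^2\mathrm dh=\vartheta^\top S\vartheta\le d$, whose time integral is at most $V_0$. For $h<2^{10}r_0$, we bound the left side of (15) by $V_0/\kappa$. Altogether,
$$\frac1{500p}\int_0^\infty t\,(e^\downarrow)^2\mathrm dt=\int_0^\infty\!\!\int_{500ph}^\infty(e^\downarrow)^2\,\mathrm dt\,\mathrm dh\le\Big[2^{10}+4\big(102\cdot60\cdot2^{10}+2^{16}\big)\Big]\frac{r_0V_0}{\kappa},$$
which is (6). ∎

### B. Consequences for the transient and for reference replay

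**Corollary 1.** *In the setting of Theorem 1, all $\delta,T>0$ satisfy*
$$|\{t:\|e(t)\|>\delta\}|\le\frac{\sqrt{2B}}{\delta},\qquad \int_0^T\|e\|\,\mathrm dt\le\sqrt{2B\ln\Big(1+\frac{T}{pT_0}\Big)}.\tag{16}$$

*Proof.* If the set has measure $m$, then $e^\downarrow\ge\delta$ on $[0,m)$, so $\delta^2m^2/2\le B$. Next, (4) and (6) give $\int_0^\infty(t+pT_0)(e^\downarrow)^2\le2B$. The second claim follows from $\int_0^T\|e\|\le\int_0^Te^\downarrow$ and the Cauchy–Schwarz inequality. ∎

From (4) alone, the corresponding bounds are $V_0/(\kappa\delta^2)$ and $\sqrt{TV_0/\kappa}$.

Now let $x_{\mathrm r}$ be the $T_{\mathrm p}$-periodic replay of a training segment $x_{\mathrm t}$, and suppose that
$$\lambda_{\mathrm t}=\lambda_{\min}\Big(\int_0^{T_{\mathrm p}}Y(x_{\mathrm t})^\top Y(x_{\mathrm t})\,\mathrm ds\Big)>0 .$$
Either offline test of [1] implies this; see the proof of [1, Cor. 1]. Let $M_{\mathrm t}=\max_s\|Y(x_{\mathrm t}(s))\|$. By uniform continuity, there is $\delta_{\mathrm t}>0$ such that
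$$\|Y(x_{\mathrm t}(s)+\xi)-Y(x_{\mathrm t}(s))\|\le\tfrac14\sqrt{\lambda_{\mathrm t}/T_{\mathrm p}}\quad\text{for all }s\text{ and }\|\xi\|\le\delta_{\mathrm t}.$$

**Corollary 2.** *Under this replay and the conditions of Theorem 1, all but at most $4M_{\mathrm t}^2\sqrt{2B}/(\lambda_{\mathrm t}\delta_{\mathrm t})$ cycles satisfy $\int_{\mathrm{cycle}}Y(x)^\top Y(x)\,\mathrm ds\succeq\frac14\lambda_{\mathrm t}I$.*

*Proof.* Consider a cycle in which $\|e\|>\delta_{\mathrm t}$ holds for a time of at most $\lambda_{\mathrm t}/(4M_{\mathrm t}^2)$. Let $L$ be the rest of this cycle. For every unit vector $\xi$,
$$\|Y(x)\xi\|_{L^2(L)}\ge\|Y(x_{\mathrm r})\xi\|_{L^2(L)}-\tfrac14\sqrt{\lambda_{\mathrm t}}\ge\big(\tfrac{\sqrt3}2-\tfrac14\big)\sqrt{\lambda_{\mathrm t}}\ge\tfrac12\sqrt{\lambda_{\mathrm t}} .$$
The first bound in (16) limits the number of other cycles. ∎

A cycle is in memory at most $\Delta$ after it ends. Hence FE, at a level known offline, occurs within $O(\sqrt{V_0})$ cycles as $V_0\to\infty$, provided $\Delta=0$ or $Y$ is bounded. The bounds of [1, Thm. 3] allow more general memories and gains, but they grow at least linearly in $V_0$.

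### C. Attainable error profiles

Consider the plant with state $(x_0,\dots,x_p)$ whose regressor has last row $(x_0,\dots,x_{p-1})$ and all other rows zero. Take $K=\kappa I$, $\Gamma=I$ and $e(0)=0$. The first $p$ states then follow their references $y_0,\dots,y_{p-1}$ exactly. This plant thus realizes (5) with a scalar error $e$ and any compactly supported $C^1$ row signal $y=(y_0,\dots,y_{p-1})$.

**Theorem 2.** *Let this plant be controlled by (1), (3) under Assumption 1.*

*(i) Let $f:[0,\infty)\to[0,\infty)$ be nonincreasing and zero on $[T,\infty)$. There are a reference with $M\le\kappa/8$ and an initial estimate such that $(e\,\mathbf 1_{[0,4T+4/\kappa]})^\downarrow\ge f$ and*
$$V_0\le2^{10}\Big[(1+k)\Big(f(0)^2+\kappa\int_0^\infty f^2\,\mathrm dt\Big)+\frac{k\kappa^2}{p}\int_0^\infty tf^2\,\mathrm dt\Big].\tag{17}$$

*(ii) The supremum of $V_0^{-1}\int_0^\infty t\,(e^\downarrow)^2\mathrm dt$ over references and initial estimates is at least $2^{-11}p(1+1/k)/\kappa^2$. For $\Delta=0$, the bound (6) is therefore optimal in $p$, $k$, $\kappa$ and $V_0$, up to a universal factor.*

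*Proof.* We activate the entries $y_i\ge0$ one after another, each in a single phase. Then $S$ is diagonal, and $\vartheta_i$ is constant until its phase begins. During that phase, $q=-\vartheta_i$ obeys
$$\dot e=-\kappa e+y_iq,\qquad \dot q=-y_ie-S_{ii}q,\qquad 0\le S_{ii}(t)\le k\int_0^ty_i^2 .\tag{18}$$

2a) *Construction for (i).* Let $f_j=f(j/\kappa)$ and $\vartheta_i(0)=-R_i$, where $R_i\ge0$ and
$$R_i^2=2^{10}\sum_{m\ge0}\big(1+k(m+1)\big)f_{i+mp}^2 .$$
Monotonicity gives $\sum_jf_j^2\le f(0)^2+\kappa\int f^2$ and $\sum_jjf_j^2\le2\kappa^2\int tf^2$. This proves (17).

Run the phases in the order $i=p-1,\dots,0$, omitting those with $R_i=0$. Phase $i$ has one slot of length $4/\kappa$ for each index $j=i+mp$ with $f_j>0$, in decreasing order of $m$. In slot $j$, set $y_i=4\kappa f_j\chi/R_i$. Here $\chi$ is a $C^1$ bump supported in the slot, with $0\le\chi\le1$ and $\chi=1$ on the middle half. All slots end by time $4T+4/\kappa$.

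Since $R_i\ge32f_i$, we have $y_i\le\kappa/8$. Slot $i+mp$ begins $4(m+1)/\kappa$ before the end of its phase. Integrals over phase $i$ therefore satisfy
$$\int y_i^2\le\frac{64\kappa}{R_i^2}\sum_mf_{i+mp}^2\le\frac\kappa{16},\qquad \int S_{ii}\le\frac{256k}{R_i^2}\sum_m(m+1)f_{i+mp}^2\le\frac14 .$$

2b) *The parameter error survives its phase.* Assume inductively that $0\le e\le4f_i$ at the start of phase $i$. As long as $q\ge R_i/2$, (18) gives $e\ge0$ and $q\le R_i$, and hence $e\le4f_i\le R_i$. Over that time span,
$$\|e\|_{L^2}\le R_i/\sqrt{2\kappa}+R_i\|y_i\|_{L^2}/\kappa .$$
Consequently,
$$R_i-q\le\|y_i\|_{L^2}\|e\|_{L^2}+\tfrac14R_i\le\big(\tfrac1{4\sqrt2}+\tfrac1{16}+\tfrac14\big)R_i<\tfrac12R_i .$$
So $q>R_i/2$ throughout the phase, and the induction continues because $f_i\le f_{i-1}$.

On the middle half of slot $j$, we now have $y_iq\ge2\kappa f_j$. On its third quarter, which has length $1/\kappa$, it follows that $e\ge2(1-\exp(-1))f_j\ge f_j$. This proves (i).

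2c) *Optimality of the constant.* Taking $f=\mathbf 1_{[0,T)}$ in (i) and letting $T\to\infty$ shows that the supremum is at least $2^{-10}p/(k\kappa^2)$.

For a second lower bound, let all $\vartheta_i(0)=-1$, so that $V_0=p/2$. Each phase now consists of a pulse of length $\eta=1/(8\kappa)$ and a pause of length $1/\kappa$. In local time $s\in(0,\eta)$, the pulse is
$$y_i(s)=\frac{\pi\,\chi(s)}{2\Lambda(\eta-s)},\qquad \Lambda=\int_0^\eta\frac{\chi(s)}{\eta-s}\,\mathrm ds .$$
Here $0\le\chi\le1$ is $C^1$ with compact support in $(0,\eta)$. It is chosen so that $\Lambda\ge2\pi^2k$, which is possible since $\int_0^\eta\mathrm ds/(\eta-s)=\infty$. Then
$$\int_0^\eta y_i=\frac\pi2,\qquad \int_0^\eta S_{ii}\le k\int_0^\eta(\eta-s)y_i^2\,\mathrm ds\le\frac{k\pi^2}{4\Lambda}\le\frac18 .$$

Suppose $|e|\le1$ at the start of the pulse. Then $\|(e,q)\|\le\sqrt2$ throughout it. Without the two damping terms, (18) is a rotation by $\pi/2$ that ends at $e=1$. By variation of constants, the damping changes this value by at most $\sqrt2(\frac18+\frac18)<\frac12$. Hence $e\ge1/6$ throughout the pause, and $|e|\le1$ at its end.

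Thus $e^\downarrow\ge1/6$ on $[0,p/\kappa)$, and the supremum is at least $p/(36\kappa^2)$. Averaging the two lower bounds proves (ii). ∎

*Remark 1.* Let $\Delta=0$ and $K=\kappa I$, and let $f$ be nonincreasing with bounded support. By (4), (6) and (17), the infimum of $V_0$ over all closed loops with $e^\downarrow\ge f$ equals
$$f(0)^2+\kappa\int_0^\infty f^2\,\mathrm dt+\frac{k\kappa^2}{p}\int_0^\infty tf^2\,\mathrm dt$$
up to factors that depend only on $k$. In this sense, no fourth budget restricts the distribution of the tracking error.

*Remark 2.* For fixed gains and fixed $\Delta\ge0$, both bounds in (16) have the optimal order. For the first, take $f=2\delta\,\mathbf 1_{[0,T)}$ with $T$ large. For the second, take $f(t)=(t+p/\kappa)^{-1}$ on $[0,T)$ and set $\ell=\ln(1+\kappa T/p)$. Then $\int_0^{4T+4/\kappa}|e|\ge\ell$, while (17) gives $V_0\le2^{10}\kappa^2(2+2k+k\ell)/p$.

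### D. Comparison with ICL

Cancellation inside $\mathcal Y(\tau)$ is a known weakness of ICL for collecting excitation, as recalled in [1]. It also rules out any analogue of (6).

**Theorem 3.** *Let $Y(x)=(x_3,x_4,0,0)^\top$, $K=\kappa I$, $\Gamma=1$, $\Delta>0$ and $\nu=\kappa+2\pi\mathrm i/\Delta$. For all $T\ge1/\kappa$ and $V_0>0$, there are a $\Delta$-periodic reference and an initial condition with Lyapunov value $V_0$ for which $M\le\kappa$ and ICL (2) gives*
$$\|e(t)\|>\frac1{6|\nu|}\sqrt{\frac{\kappa V_0}{T}}\quad\text{for all }t\in[0,T].\tag{19}$$
*This holds for every gain $k(\cdot)\ge0$ and every data selection $\mathcal T(t)\subset[\Delta,t]$.*

*Proof.* 3a) *The data vanishes.* Let $\varepsilon^2=\kappa/(8T)$, and choose
$$x_{\mathrm r}=\big(0,\,0,\,\varepsilon\cos(2\pi t/\Delta),\,\varepsilon\sin(2\pi t/\Delta)\big)^\top,\qquad e_3(0)=e_4(0)=0 .$$
Then $e_3=e_4\equiv0$, so $M=\varepsilon\le\kappa$ and $\mathcal Y(\tau)=0$ for all $\tau\ge\Delta$. Writing $e_1+\mathrm ie_2=\varepsilon\exp(2\pi\mathrm it/\Delta)\,\zeta$, we obtain
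$$\dot\zeta=-\nu\zeta-\tilde\theta,\qquad \dot{\tilde\theta}=\varepsilon^2\operatorname{Re}\zeta .$$

3b) *The error persists.* This system is linear and (19) is homogeneous, so it suffices to treat $\tilde\theta(0)=1$, $\zeta(0)=-1/\nu$ and then rescale. For this initial condition, $V_0\le1$. It follows in turn that $|\tilde\theta|\le\sqrt2$, $|\zeta|\le\sqrt2/\kappa$ and $|\dot{\tilde\theta}|\le\sqrt2/(8T)$.

The variable $z=\nu\zeta+\tilde\theta$ satisfies $\dot z=-\nu z+\dot{\tilde\theta}$ and $z(0)=0$. On $[0,T]$, both $|z|$ and $|\tilde\theta-1|$ are therefore at most $\sqrt2/8$. Hence $|\nu\zeta|>1/2$ and $\|e\|>\varepsilon/(2|\nu|)$, which implies (19). ∎

Fix $K=\kappa I$, $\Gamma=I$, $k$, $\Delta>0$, $p$ and $V_0$, and take the worst case over all plants and references with $M\le\kappa$. Under ICL, $\int_0^T\|e\|$ has exact order $\sqrt T$, by (4) and Theorem 3 (with zero columns appended if $p>1$). Under the Gramian law with complete memory, it has exact order $\sqrt{\log T}$, by Corollary 1 and Remark 2. The two laws may use the same windows and the same gains.

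### E. Relation to earlier work

Update laws driven by an integrated Gramian go back to Kreisselmeier [6] and are standard in composite learning [5]. The contribution here is the analysis of such a law.

The closest excitation-free result known to us is that of Shen et al. [7]. For a related memory, they prove exponential convergence of the state of first-order plants. Their analysis rests on the smallest positive eigenvalue of the memory matrix, which has no lower bound that is uniform over regressors. Gallegos and Aguila-Camacho [8] guarantee FE for an integral memory, without bounding the waiting time. The constant-regret results for deterministic adaptive control in [9], [10] are energy bounds of the type (4).

In online learning, the elliptical potential lemma [11] and the eluder dimension [12] bound present prediction errors by errors on past data. Such log-determinant arguments make a factor $\sqrt{p\log T}$, as in (16), natural. However, they introduce logarithms of the horizon and of the regressor magnitude. The bound (6) contains no logarithm, which is what permits the converse in Theorem 2.

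The proof uses two classical devices: $\vartheta^\top GP_\rho\vartheta$ is a Moreau envelope, and $r$ is a Skorokhod reflection. Our optimality statements concern the laws (2) and (3) only. They do not cover identifiers that reset the estimate by solving a least-squares problem, such as [13]. We leave open whether $M$ can be removed from (6) for $\Delta>0$.

## IV. Example

The following analytic example shows the difference between the two laws under reference replay. Modify the plant of Theorem 3 to
$$Y(x)=\Big(x_3+\max\Big\{0,\,1-\sqrt{x_1^2+x_2^2}\Big\},\;x_4,\;0,\;0\Big)^{\!\top},$$
which has Lipschitz constant at most $2$. For $V_0\ge36|\nu|^2/\kappa^2$, put $T=\kappa V_0/(36|\nu|^2)$. Use the reference and the initial condition of Theorem 3, with one period as the training segment.

On this segment, $\int_0^\Delta Y(x_{\mathrm t})\,\mathrm ds=(\Delta,0,0,0)^\top$. The offline ICL test of [1] therefore holds with level $\Delta^2$, independently of $V_0$.

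The added term vanishes while $\|e\|\ge1$, and (19) keeps $\|e\|>1$ on $[0,T]$. Thus ICL records only zero data up to a time proportional to $V_0$, whatever its learning gain and data selection. The linear dependence on $V_0$ in [1, Thm. 3] is hence sharp for ICL.

The Gramian law under Assumption 1 already has FE after the first window, though possibly at a very small level. Corollary 2 applies with $\lambda_{\mathrm t}\ge\Delta$, $\delta_{\mathrm t}=1/8$ and $M,M_{\mathrm t}\le1+\kappa$. It shows that the level $\Delta/4$ is reached within $O(\sqrt{V_0})$ cycles.

## Appendix

**Lemma 1.** *With the notation of the proof of Theorem 1:*

*(i) $\int_0^\infty\omega^2\,\mathrm dt\le2r_0V_0$ and $\int_0^\infty g\,\mathrm dt\le6V_0$.*

*(ii) If $r_0\le\rho\le h$ and $\rho\ge60\int_{\underline t}^ta^2$, then $J_\rho(t)\le\frac19D_\rho(t)+\beta(t)$.*

*Proof.* For $\Delta=0$, we have $\omega=J_\rho=0$ and $g\le d$, so both claims hold. Let $\Delta>0$.

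(i) Let $I_j=[j\Delta,(j+1)\Delta)$, $S_j=G(j\Delta)$ and $v_j=\int_{I_j}d$, so that $\sum_jv_j\le V_0$. Choose $t_j\in I_j$ with $d(t_j)\le v_j/\Delta$. Set $\phi_j=\vartheta(t_j)$ and $\omega_j=\sup_{I_j}\|\vartheta-\phi_j\|$. On $I_j$, (5) gives
$$\Big|\tfrac{\mathrm d}{\mathrm dt}\|\vartheta-\phi_j\|^2\Big|\le2\omega_jM\|e\|+3\|\vartheta\|_{S_j}^2+\|\phi_j\|_{S_j}^2 .$$
Integration from $t_j$ yields $\omega_j^2\le2\omega_jM\sqrt{\Delta v_j/\kappa}+4v_j$. Therefore
$$\omega_j^2\le(8+4M^2\Delta/\kappa)\,v_j\le r_0v_j/(2\Delta).$$
Since $\omega\le2\omega_j$ on $I_j$, the first claim follows.

For $j\ge1$, consider $F=\|e\|^2+\|\vartheta-\phi_j\|^2$ on the preceding window $I_{j-1}$. There,
$$\dot F=-2e^\top Ke-2e^\top y\phi_j-2(\vartheta-\phi_j)^\top S_{j-1}\vartheta\le\frac{\|y\phi_j\|^2}{2\kappa}+\frac12\|\phi_j\|_{S_{j-1}}^2 .$$
Both $k\int_{I_{j-1}}\|y\phi_j\|^2$ and $\|\phi_j\|_{S_{j-1}}^2$ are at most $\|\phi_j\|_{S_j}^2\le v_j/\Delta$. Integration from $t_{j-1}$ gives
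$$F(j\Delta)\le\frac{v_{j-1}}{\kappa\Delta}+(\omega_{j-1}+\omega_j)^2+\Big(\frac1{2k\kappa}+\frac\Delta2\Big)\frac{v_j}\Delta\le\frac{2r_0}{\Delta}(v_{j-1}+v_j).$$
The identity $\vartheta^\top GP_\rho\vartheta=\min_\phi\{\|\vartheta-\phi\|^2/\rho+\|\phi\|_G^2\}$ now shows
$$U_{r_0}(j\Delta)\le F(j\Delta)/r_0+\|\phi_j\|_{S_j}^2\le(2v_{j-1}+3v_j)/\Delta .$$
Also, $\Delta\,U_{r_0}(0)=\Delta\|e(0)\|^2/r_0\le V_0$. Summation over $j$ proves the second claim.

(ii) Integrating $\partial_sP_\rho$ over $[\underline t,t]$ gives
$$\rho J_\rho(t)=\int_{\underline t}^tk\,\|y(s)P_\rho(s)\vartheta(t)\|^2\,\mathrm ds .$$
By (11) at time $s$ with $\xi=\vartheta(t)$, and by (8),
$$\sqrt k\,\|y(s)P_\rho(s)\vartheta(t)\|\le b_h(s)+a(s)\frac{\omega(t)}h+a(s)\sqrt{2D_\rho(t)+2J_\rho(t)} .$$
We square, integrate and use $\int_{\underline t}^ta^2\le\rho/60$ to obtain
$$J_\rho\le\frac3{r_0}\int_{\underline t}^tb_h^2+\frac{\omega^2}{20h^2}+\frac{D_\rho+J_\rho}{10}.$$
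Solving for $J_\rho$ proves the claim. ∎

## References

[1] T. Kaufmann and J. Reger, "Reference replay for excitation injection and subsequent exponential convergence under concurrent learning adaptive control," arXiv preprint, Nov. 2026.

[2] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Prentice Hall, 1989.

[3] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE CDC*, 2010.

[4] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, 2019.

[5] Y. Pan, J. Zhang, and H. Yu, "Model reference composite learning control without persistency of excitation," *IET Control Theory Appl.*, 2016.

[6] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, 1977.

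[7] J. Shen, W. Wang, C. Wen, and J. Lü, "Composite learning adaptive control without excitation condition," arXiv:2408.01731, 2024.

[8] J. A. Gallegos and N. Aguila-Camacho, "Relaxed excitation conditions for robust identification and adaptive control using estimation with memory," *SIAM J. Control Optim.*, 2024.

[9] J. E. Gaudio, T. E. Gibson, A. M. Annaswamy, M. A. Bolender, and E. Lavretsky, "Connections between adaptive control and optimization in machine learning," in *Proc. IEEE CDC*, 2019.

[10] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," arXiv:2011.13101, 2020.

[11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[12] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NeurIPS*, 2013.

[13] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification," *IEEE Trans. Autom. Control*, 2018.

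[14] C. Bennett and R. Sharpley, *Interpolation of Operators*. Academic Press, 1988.
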